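# A sharp limit to the blessing of dimensionality in factor-guided functional PCA with many eigenfunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factor-guided functional principal component analysis (FaFPCA) lets the number $K$ of eigenfunctions diverge, prescribes no decay rate or gaps for the eigenvalues, and regards the number $p$ of functional variables as a blessing. We determine how large that blessing can be in the Gaussian model with $n$ subjects and at most $m$ non-adaptive visits per subject. The total squared error of the eigenfunctions is averaged over a uniform rotation of the first $K$ trigonometric functions, and then minimized over the estimator, the visit times and the eigenvalues. For one factor, the minimum is asymptotic to

$$
\frac{\pi^2K^3}{3n}\Big\{\kappa\Big(\frac mK\Big)+\frac1{L^2}\Big\},\qquad L=\log\{p\max(1,m/K)\},
$$

provided that $p\to\infty$, $L=o(K)$, $m/K$ is bounded away from zero, and $n^e\le K\le n^{1/2-e}$ for some $e>0$. The function $\kappa$ is explicit. It vanishes for $m\ge K$, equals $\frac94(1-m/K)^3$ for $2K/3\le m\le K$, and changes form below $2K/3$. Thus, even for the most favourable eigenvalues, the blessing is logarithmic, and it leaves the leading term when a fixed fraction of $K$ visits is missing. The lower bound holds for any number of factors.

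*Key words and phrases:* High-dimensional functional data; factor process; diverging number of eigenfunctions; sampling design; lower bound.

## 1 Introduction

Studies in neuroimaging and finance often record many curves on each subject. Wen and Lin (2022) summarize such data by FaFPCA, in which $p$ curves load on a few factor processes and each process has $K$ eigenfunctions. Their theory allows $K$ to be a power of $n$ and $p$ to be exponential in $n$, with no rate of decay for the eigenvalues. Their Theorem 4 bounds the total squared error of the eigenfunctions, in probability, by a spline approximation term plus $K\tau_n(n^{-1}+p^{-1})$, where $\tau_n$ is the number of splines. Averaging over variables divides the noise variance by $p$, so high dimension appears as a blessing.

Earlier work on eigenfunctions of growing index falls into two groups. For completely observed data, Wahl (2022, 2023) derived lower bounds from rotation invariance, and Jirak and Wahl (2023) gave relative perturbation bounds. For noisy discrete observations, Zhou, Wei and Yao (2022) obtained upper bounds, and Bourarach et al. (2026) obtained spectrum-dependent lower bounds on a common grid. Closest to our problem, Yan and Yao (2026) found the minimax rate of the $j$th eigenfunction for eigenvalues of order $j^{-a}$. Its spectral part is $j^2/n+j^{2a+2}/(nm^2)$, where sampling enters through a noise level $\sigma^2/m$.

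These results do not determine the limits of FaFPCA. In that model the noise level $\sigma^2/m$ is divided by $p$ and becomes negligible. Moreover, polynomial decay is only one possibility, and other eigenvalues might make the problem much easier.

In this paper we prove lower bounds that hold for every eigenvalue sequence and every non-adaptive schedule of visits. We then construct eigenvalues, a schedule and a non-iterative estimator that attain the bound, including its constant, in the range stated in the abstract. For $m\ge K$ on a common grid, the order of our lower bound can also be extracted from Wahl's inequality. The new elements are arbitrary schedules, the cost of having fewer than $K$ visits when noise is absent, the optimization over eigenvalues, and the attaining construction.

The main difficulty is that arbitrary eigenvalues need not have a limiting distribution or a bounded condition number. We show that missing visits nevertheless limit the information as a noise variance $z$ would, where approximately $\sum_k\rho_k/(\rho_k+z)=m$. This equation is known in the study of random projections (Dereziński et al., 2020). We obtain the bound we need, uniformly in the eigenvalues, from Gordon's (1988) escape theorem.

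Section 2 gives the model and the construction. Section 3 states the results, Section 4 evaluates the constant, and Section 5 discusses their scope. All proofs are in the Supplementary Materials.

## 2 Model and Estimation

### 2.1 The model and its best possible risk

For $i=1,\dots,n$ we observe

$$
X_i(t_{il})=Bh_i(t_{il})+u_{il},\qquad l=1,\dots,n_i\le m,
$$

where $B\in\mathbb R^{p\times q}$ and $p^{-1}B'B=I_q$. The first factor process is $\sum_{k=1}^K\xi_{ik}\phi_k(t)$. Let $K$ be odd, and let $\psi(t)\in\mathbb R^K$ list the functions $1$, $\sqrt2\cos2\pi jt$ and $\sqrt2\sin2\pi jt$, $1\le j<K/2$, on $[0,1]$. Then $\|\psi(t)\|^2=K$. We assume the following throughout.

- **(M1)** The scores $\xi_{ik}\sim N(0,\rho_k)$, the errors $u_{il}\sim N(0,\sigma^2I_p)$ and the other factor processes are mutually independent. The $\rho_k$ are distinct and positive with $\sum_k\rho_k=1$, and $\sigma>0$ is fixed.
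- **(M2)** $\phi_k(t)=\psi(t)'Ue_k$ for an unknown orthogonal matrix $U$.
- **(M3)** The schedule $(t_{il})$ has any law not depending on $U$, and is independent of the factors and errors.

It is convenient to label the eigenvalues in increasing order. As for (M2), a fixed Hölder ball cannot contain arbitrarily many orthonormal functions, so roughness must grow with $K$. By Ky Fan's principle, the systems in (M2) minimize $\sum_k\|\phi_k^{(r)}\|^2$ among periodic orthonormal systems, for every integer $r\ge1$.

For estimators $\hat\phi_k$ of unit norm, define

$$
r_k=\int \mathbb E_U\{1-\langle\hat\phi_k,\phi_k\rangle^2\}\,dU,
$$

where $dU$ is Haar probability measure. The loss is at most $\|a\hat\phi_k-\phi_k\|^2$ for every real $a$, so our lower bounds also apply to squared $L^2$ error. For $q=1$, put

$$
\mathcal R^*=\inf_{\rho}\ \inf_{\text{schedule}}\ \inf_{\hat\phi}\ \sup_B\ \sum_{k=1}^Kr_k .
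$$

We now define $\kappa$. For $\alpha\ge2/3$, let $\kappa(\alpha)=\frac94(1-\alpha)_+^3$. For $0<\alpha<2/3$, determine $\vartheta\in(0,\pi/2)$ and $\kappa(\alpha)$ by

$$
1-\alpha=\frac{\sin^3\vartheta}{3(\sin\vartheta-\vartheta\cos\vartheta)},\qquad
\kappa(\alpha)=\frac{\sin^2\vartheta-\alpha}{4(\sin\vartheta-\vartheta\cos\vartheta)^2}.\tag{1}
$$

**Proposition 1.** *The function $\kappa$ is well defined and continuous, and $\kappa(\alpha)\sim27/(125\alpha^2)$ as $\alpha\to0$. For $0<\alpha<1$, it is the infimum of $\int f^3$ over probability densities on $(0,\infty)$ with $\int e^{-x}f(x)\,dx\ge1-\alpha$. For every $\eta>0$ there is a density $f$, continuous and positive on an interval $[x_-,x_+]\subset(0,\infty)$ and zero elsewhere, such that*

$$
1-\alpha<\int e^{-x}f(x)\,dx<1-\alpha+\eta,\qquad \int f^3\le(1+\eta)\kappa(\alpha).
$$

### 2.2 Determining the eigenvalues and the visits

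By passing to subsequences, it suffices to treat four regimes. Fix $0<\eta<1/20$, and choose an integer $K_0$ and a density $f$ as follows.

| Regime | $K_0$ | $f$ |
|---|---|---|
| (a) $m\ge K$ | $0$ | none; put $x_+=0$ |
| (b) $m<K$, $m/K\to1$ | $10\lceil\max(K-m,KL^{-3/4})\rceil$ | Proposition 1 at $0.9$ |
| (c) $m/K\to\alpha\in(0,1)$ | $K$ | Proposition 1 at $\alpha$ |
| (d) $m/K\to0$ | $K$ | uniform on $[1,2]$ |

For $k\le K_0$, let $x_k$ be the $k/K_0$ quantile of $f$. Space the remaining $x_k$, if any, equally over $[x_++1,\,L-\sqrt L]$. The eigenvalues are

$$
\rho_k=z(e^{x_k}-1),\qquad z^{-1}=\sum_k(e^{x_k}-1).\tag{2}
$$

Split the subjects into groups of sizes $\lfloor\eta n\rfloor$, $\lfloor\eta n\rfloor$ and $n_1=n-2\lfloor\eta n\rfloor$. In regime (a), all subjects are seen at the times $l/m$. Otherwise, subject $i$ is seen at the times $j/K$, $j\in T_i$, where the $T_i$ are independent uniform subsets of $\{1,\dots,K\}$. Their size is $m$ in regime (d). In regimes (b) and (c) it is $K-d$, with $d=\lfloor\sum_ke^{-x_k}\rfloor$.

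The second group in regimes (b) and (c) is an exception. It is divided evenly among a bounded number of fixed sets $T^{(1)},\dots,T^{(M)}$ of size $K-d$. In (c), these are chosen so that every pair of grid points lies in one of them. In (b), they are the complements of three disjoint sets of size $d$.

### 2.3 Estimation procedure

Let $q=1$. From the first group, compute the loading estimator of Wen and Lin: $p^{-1/2}\hat B$ is the leading eigenvector of $\sum_in_i^{-1}\sum_lX_i(t_{il})X_i(t_{il})'$. For the other subjects, put $Y_i(t)=p^{-1}\hat B'X_i(t)$.

In regime (a), let $y_i=m^{-1}\sum_l\psi(l/m)Y_i(l/m)$ and $F=I$. Otherwise, let $F$ be the orthogonal matrix with rows $K^{-1/2}\psi(j/K)'$, and regard $K^{-1/2}Y_i(j/K)$, $j\in T_i$, as the observed coordinates of a vector $y_i\in\mathbb R^K$. Given $U$ and $\hat B$, we have $y_i\sim N(0,\Sigma)$, where

$$
\Sigma=\gamma^2\Sigma_0+\frac{\sigma^2}{Ke^L}I,\qquad \Sigma_0=O\,\mathrm{diag}(\rho)\,O',\qquad O=FU,\qquad \gamma=p^{-1}\hat B'B.\tag{3}
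$$

In regime (a), let $\hat\Sigma=n_1^{-1}\sum_iy_iy_i'$ over the third group. In regime (d), use the same average with each observed product divided by its probability of being observed, and unobserved products set to zero, as in Lounici (2014).

In regimes (b) and (c), let $\hat\Sigma_j$ be the sample second-moment matrix of the subjects assigned to $T^{(j)}$. The pilot $\tilde\Sigma$ minimizes

$$
\sum_{j\le M}\big\|\hat\Sigma_j^{-1/2}(H_{T^{(j)}T^{(j)}}-\hat\Sigma_j)\hat\Sigma_j^{-1/2}\big\|_F^2\tag{4}
$$

over symmetric $H$. Let $\tilde\Omega_T$ be $(\tilde\Sigma_{TT})^{-1}$ padded with zeros, and let $\tilde{\mathcal F}(H)=\mathbb E_T(\tilde\Omega_TH\tilde\Omega_T)$, with $T$ uniform of size $K-d$. One scoring step on the third group gives

$$
\hat\Sigma=\tilde\Sigma+\tilde{\mathcal F}^{-1}\Big\{n_1^{-1}\sum_i\tilde\Omega_{T_i}(y_iy_i'-\tilde\Sigma)\tilde\Omega_{T_i}\Big\}.\tag{5}
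$$

This uses only observed coordinates. If an inverse fails to exist, put $\hat\Sigma=I$. Finally, set $\hat\phi_k(t)=\psi(t)'F'\hat o_k$, where $\hat o_k$ is the eigenvector of the $k$th smallest eigenvalue of $\hat\Sigma$.

## 3 Theoretical Properties

Every lower bound below holds for any $q$, even if $B$, $\rho$, $\sigma$ and the other factor processes are known. As bounds on an average over $U$, they also bound the worst case over $U$.

**Theorem 1.** *There is $c>0$, depending only on $\sigma$, such that for all $n,p,m$ and all odd $K\ge41$,*

$$
\mathcal R^*\ge c\min\Big\{K,\frac{K^3}{nL^2}\Big\}\ \text{ if }1\le L\le K,\qquad
\mathcal R^*\ge c\min\Big\{K,\frac{K^5}{nm^2}\Big\}\ \text{ if }m\le K/2.
$$

For $p\ge n$, the stochastic term in Theorem 4 of Wen and Lin has order $K\tau_n/n$, with $\tau_n=o(n)$. By Theorem 1, a mean squared error of that order requires $L\gtrsim K/\sqrt{\tau_n}$, whatever the eigenvalues and the estimator. For example, if $\tau_n\asymp K$ and $m$ is polynomial in $K$, it requires $p\ge\exp(c\sqrt K)$.

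The next result describes the cost of missing visits for a given eigenvalue sequence.

**Theorem 2.** *Fix $\eta\in(0,1)$. Suppose that $K-m\ge K^{1/4}$ and that $K$ exceeds a constant depending only on $\eta$. For any eigenvalues, let $z>0$ solve $\sum_k\rho_k/(\rho_k+z)=m+\eta(K-m)$. Then for every $n$, $p$, schedule and estimator, and every $k$,*

$$
r_k\ge\frac{V_k}{1+4V_k},\qquad V_k=\frac1{(1+\eta)n}\sum_{l\ne k}\frac{(\rho_k+z)(\rho_l+z)}{(\rho_k-\rho_l)^2}.
$$

The sum is the classical variance of a sample eigenvector (Anderson, 1963), with $z$ added to each eigenvalue. Since $z$ does not involve $p$, additional variables cannot remove it.

For the main result we impose two growth conditions.

- **(C1)** $m\ge2$, $p\to\infty$ and $L=o(K)$.
- **(C2)** For some fixed $e>0$, $K\ge n^e$ and $K^2\max(1,K/m)^2\le n^{1-e}$.

Condition (C1) allows $p$ to be nearly exponential in $K$. Condition (C2) makes $K$ polynomial in $n$ and keeps the error per eigenfunction small. Write

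$$
\mathcal E_n=K^3\{\kappa(m/K)+L^{-2}\}.
$$

**Theorem 3.** *Under (C1) and (C2), $\mathcal R^*\asymp\mathcal E_n/n$. If also $\liminf m/K>0$, then*

$$
\mathcal R^*=\{1+o(1)\}\,\frac{\pi^2K^3}{3n}\Big\{\kappa\Big(\frac mK\Big)+\frac1{L^2}\Big\}.
$$

*The construction of Section 2 attains the order, and approaches the constant as $\eta\to0$. When $m\ge K$ it does so uniformly in $U$, so the formula also holds with the average over $U$ replaced by the supremum.*

**Remark 1.** With $m=K$, squaring the number of variables divides the optimal error by four. With $m/K\to\alpha\in(0,1)$, the leading term does not depend on how fast $p$ diverges. The two costs balance when $K-m\sim(4/9)^{1/3}K/(\log p)^{2/3}$.

**Remark 2.** The change at $m/K=2/3$ can be seen in the construction. Below $2/3$, the optimal distribution of $\log(1+\rho_k/z)$ has compact support. For $2/3<\alpha<1$, a fraction $3(1-\alpha)$ of these values follows a density proportional to $e^{-x/2}$. The remaining fraction $3\alpha-2$ is spread over an ever longer interval.

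## 4 Numerical Illustration

The following values come from the formula for $\kappa$, not from simulation. The first two columns correspond to $\vartheta=\pi/4$ and $\vartheta=\pi/3$.

| $m/K$ | 0.223 | 0.368 | 2/3 | 0.9 | 1 |
|---|---|---|---|---|---|
| $\kappa(m/K)$ | 3.00 | 0.815 | 0.0833 | 0.00225 | 0 |

For $p=10^4$ and $m\le K$ we have $L^{-2}=0.0118$. In the limiting formula, missing visits are then the larger source of error until $m$ reaches about $0.83K$.

## 5 Discussion

In the Gaussian model and the range of Theorem 3, the accuracy of FaFPCA with many eigenfunctions has two separate limits. The number of variables determines the range over which eigenvalues can be separated, and contributes only a logarithm. The number of visits determines an effective noise level.

Our targets are the population eigenfunctions, not those defined by making the sample scores exactly uncorrelated. Attainment is proved for one factor and, when $m<K$, on average over $U$. We have not determined the constant when $m/K\to0$. Schedules that adapt to earlier observations, and methods that exploit non-Gaussian scores, are not covered.

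## Supplementary Materials A: Notations

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\langle A,H\rangle=\mathrm{tr}(A'H)$. For a random variable, $\|Z\|_s=(\mathbb E|Z|^s)^{1/s}$. Unless conditioning is stated, expectations include Haar-distributed $U$. We use four standard facts.

**(F1)** If $0\preceq\Omega\preceq\Omega_1$ and $H$ is symmetric, then $\mathrm{tr}(\Omega H\Omega H)\le\mathrm{tr}(\Omega_1H\Omega_1H)$.

**(F2)** Let $\mathcal S$ be a closed subset of the unit sphere of $\mathbb R^K$, with Gaussian width $w=\mathbb E\sup_{v\in\mathcal S}g'v\le\sqrt{d-1}$, where $g\sim N(0,I)$. A uniform subspace of codimension $d$ meets $\mathcal S$ with probability at most $\exp\{-(\sqrt{d-1}-w)^2/2\}$. This is Gordon's (1988) inequality combined with Gaussian concentration.

**(F3)** Let $G$ be an $N\times d$ standard Gaussian matrix, $d\le N$, and let $\Theta\succeq0$. With probability at least $1-3e^{-t^2/2}$, the singular values of $G$ lie within $\sqrt d+t$ of $\sqrt N$, and $\|\Theta^{1/2}G\|\le(\mathrm{tr}\,\Theta)^{1/2}+\|\Theta\|^{1/2}(\sqrt d+t)$. These are the Gordon and Chevet bounds; see Davidson and Szarek (2001).

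**(F4)** Let $J$ be a uniform $d$-subset of $\{1,\dots,K\}$. Form $J^*$ by exchanging a uniform member with a uniform non-member. For any vector-valued $\varphi$,
$$\mathbb E\|\varphi(J)-\mathbb E\varphi(J)\|^2\le\tfrac d2\,\mathbb E\|\varphi(J)-\varphi(J^*)\|^2,$$
because this chain has spectral gap $K/\{d(K-d)\}$ (Diaconis and Shahshahani, 1987).

## Supplementary Materials B: Proof

**Proof of Proposition 1.** For $2/3\le\alpha<1$, put $f_\alpha(x)=\frac32(1-\alpha)e^{-x/2}$, which has mass $3(1-\alpha)\le1$. For a pair $(\alpha,\vartheta)$ related by (1), put

$$
f_\alpha(x)=\beta(e^{-x}-\cos^2\vartheta)_+^{1/2},\qquad \beta^{-1}=2(\sin\vartheta-\vartheta\cos\vartheta).
$$

The substitution $y=e^{-x}$ shows that this function has mass one. In both cases, $\int e^{-x}f_\alpha=1-\alpha$ and $\int f_\alpha^3=\kappa(\alpha)$. In the second case, $\kappa(\alpha)=\beta^2(1-\alpha-\cos^2\vartheta)$.

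Every admissible density therefore satisfies $\int f_\alpha^2f\ge\kappa(\alpha)$. Since $f^3\ge3f_\alpha^2f-2f_\alpha^3$, with equality only where $f=f_\alpha$, we get $\int f^3\ge\kappa(\alpha)$. In the second case $f_\alpha$ is the unique minimizer, so the continuous map $\vartheta\mapsto\alpha$ is injective. Its limits are $0$ and $2/3$, and both formulas give $\kappa(2/3)=1/12$. Hence $\kappa$ is well defined and continuous. Taylor expansion gives $\alpha\sim2\vartheta^2/5$ and $\kappa\sim27/(20\vartheta^4)$ as $\vartheta\to0$.

For the last assertion, take $\alpha'$ slightly below $\alpha$. Restrict $f_{\alpha'}$ to $[x_-,x_+]$ and spread the missing mass uniformly on this interval. As $x_-\to0$ and $x_+\to\infty$, the two integrals tend to $1-\alpha'$ and $\kappa(\alpha')$. ∎

### B.1 Lower bounds

Suppose that everything except $U$ is known. The first coordinate of $p^{-1}B'X_i(t_{il})$, together with the times, is then sufficient. Adding visits if necessary, take $n_i=m$. Given its times, a subject contributes a vector with law $N(0,\Gamma)$, where

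$$
\Gamma=\Psi U\,\mathrm{diag}(\rho)\,U'\Psi'+\sigma^2p^{-1}I
$$

and $\Psi$ has rows $\psi(t_{il})'$. Write $v_k=Ue_k$. For $k\ne l$, let $\Gamma_0$ be $\Gamma$ with $\rho_k$ and $\rho_l$ replaced by zero, and define

$$
s_{kl}=\sup_{a\ne0}\frac{(a'\Psi v_k)^2+(a'\Psi v_l)^2}{a'\Gamma_0a}.\tag{6}
$$

**Lemma 1.** *Suppose that $z>0$ and that $\mathbb E\max(1,zs_{kl})^2\le\omega$ for every fixed $\Psi$ and every $l$ in a set $\mathcal N$ not containing $k$. Put $x_j=\log(1+\rho_j/z)$. Then $r_k\ge V/(1+4V)$, where*

$$
V=\frac1{\omega n}\sum_{l\in\mathcal N}A_{kl},\qquad
A_{kl}=\frac{(\rho_k+z)(\rho_l+z)}{(\rho_k-\rho_l)^2}=\frac1{4\sinh^2\{(x_k-x_l)/2\}}.
$$

*Proof.* Rotate $(v_k,v_l)$ in their plane, so that $\dot v_k=v_l$ and $\dot v_l=-v_k$. Put $Z=\Psi(v_k,v_l)$, $S=Z'\Gamma_0^{-1}Z$ and $\Omega=Z'\Gamma^{-1}Z$. The Fisher information of one subject for the angle is

$$
\tfrac12(\rho_k-\rho_l)^2\,\mathrm{tr}(\Omega H\Omega H),\qquad H=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
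$$

We have $\|S\|=s_{kl}$. By the Woodbury identity, extended by continuity to singular $S$,

$$
\Omega=\{S^{-1}+\mathrm{diag}(\rho_k,\rho_l)\}^{-1}\preceq\max(1,zs_{kl})\,\mathrm{diag}(\rho_k+z,\rho_l+z)^{-1}.
$$

By (F1), the score $\dot\ell$ of the whole sample satisfies $\mathbb E\dot\ell^2\le n\omega/A_{kl}$.

We now use the equivariant van Trees argument of Wahl (2023). Let $a_j=\langle\hat\phi_k,\phi_j\rangle$. By Haar invariance, $\mathbb E(a_ka_l)$ is unchanged when the rotation is applied to $U$. We may differentiate under the expectation, since $\Gamma\succeq\sigma^2I/p$ and the $a_j$ are bounded. This gives

$$
\mathbb E(a_k^2-a_l^2)=\mathbb E(a_ka_l\dot\ell).
$$

Now $\mathbb Ea_k^2=1-r_k$ and $\sum_{j\ne k}\mathbb Ea_j^2\le r_k$. By Cauchy–Schwarz,

$$
1-4r_k\le(1-2r_k)_+^2\le n\omega A_{kl}^{-1}\,\mathbb Ea_l^2 .
$$

Multiplying by $A_{kl}/(n\omega)$ and summing over $l$ gives $(1-4r_k)V\le r_k$. ∎

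**Lemma 2.** *For every fixed $\Psi$:*

*(i) $\|s_{kl}\|_2\le CKe^L$, where $C$ depends only on $\sigma$.*

*(ii) If $N\ge m+8$ of the eigenvalues other than $\rho_k,\rho_l$ are at least $\rho_*$, then $\|s_{kl}\|_4\le Cm/\{(N-m)\rho_*\}$, where $C$ is absolute.*

*Proof.* For (i), use $s_{kl}\le p\sigma^{-2}(\|\Psi v_k\|^2+\|\Psi v_l\|^2)$, together with $\mathbb E\{\psi(t)'v_k\}^4\le3$ and $mp\le Ke^L$.

For (ii), enlarge the row space of $\Psi$ to dimension $m$. Its image $\mathcal W$ under $U'$ is a uniform $m$-dimensional subspace, and

$$
s_{kl}\le\sup_{0\ne w\in\mathcal W}\frac{w_k^2+w_l^2}{\sum_{j\ne k,l}\rho_jw_j^2}.\tag{7}
$$

Represent $\mathcal W$ as the row space of an $m\times K$ Gaussian matrix with columns $g_j$. The right side of (7) is at most $\rho_*^{-1}(g_k'W^{-1}g_k+g_l'W^{-1}g_l)$, where $W$ is an independent Wishart matrix with $N$ degrees of freedom. Each quadratic form is distributed as a ratio $\chi^2_m/\chi^2_{N-m+1}$ of independent variables. Its fourth moment gives the claim. ∎

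**Proof of Theorem 1.** Take $z=(Ke^L)^{-1}$. By Lemma 2(i), Lemma 1 applies with $\omega=C$. More than half of the $\rho_k$ are at most $2/K$, and for these $0\le x_k\le3L$. Hence at least $cK$ consecutive gaps satisfy $x_{k+1}-x_k\le CL/K$. Since $L\le K$, each of them has $A_{k,k+1}\ge cK^2/L^2$. Lemma 1 gives the first bound.

For the second, let $\rho_*$ be the smallest of the $\lfloor3K/4\rfloor$ largest eigenvalues, and take $z=K\rho_*/m$. By Lemma 2(ii), Lemma 1 applies with $\omega=C$ to pairs among the remaining eigenvalues. These lie in $[0,\rho_*]$, so at least $cK$ of their consecutive gaps are at most $C\rho_*/K$. For such a gap, $A_{k,k+1}\ge cK^4/m^2$. ∎

**Proof of Theorem 2.** Put $d=K-m$, so that $\sum_jz/(z+\rho_j)=(1-\eta)d$. By (7), the event $zs_{kl}>1$ implies that $\mathcal W$ meets

$$
\mathcal S=\Big\{w:\ \|w\|=1,\ \sum_{j\ne k,l}\rho_jw_j^2\le z(w_k^2+w_l^2)\Big\}.
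$$

Every $w\in\mathcal S$ satisfies $\sum_{j\ne k,l}(1+\rho_j/z)w_j^2\le1$. By Cauchy–Schwarz, the Gaussian width of $\mathcal S$ is at most $\sqrt{(1-\eta)d}+\sqrt2$. For large $d$, (F2) gives $P(zs_{kl}>1)\le e^{-c_\eta d}$.

At most $(1+\eta/2)(1-\eta)d\le(1-\eta/2)d$ eigenvalues are below $\eta z/2$. Lemma 2(ii), with $\rho_*=\eta z/2$ and $N\ge m+\eta d/2-2$, gives $\|zs_{kl}\|_4\le C_\eta K$. Thus

$$
\mathbb E\max(1,zs_{kl})^2\le1+C_\eta K^2e^{-c_\eta d/2}\le1+\eta\tag{8}
$$

for large $K$, because $d\ge K^{1/4}$. Apply Lemma 1. ∎

**Proof of the lower bound in Theorem 3.** Pass to a subsequence with $\min(m/K,1)\to\alpha$. If $\alpha=0$, use Theorem 1 and Proposition 1. Suppose that $\alpha>0$, and fix a small $\eta$. All bounds below are uniform in $\rho$, and $C$ does not depend on $\eta$.

*Step 1: constraints on the eigenvalues.* Let $d_*=K-m$ if $K-m\ge KL^{-3/4}$, and $d_*=0$ otherwise. If $d_*>0$, let $z$ be the larger of $\eta/(Ke^L)$ and the value in Theorem 2. If $d_*=0$, let $z=\eta/(Ke^L)$. By Lemma 2(i) and (8), Lemma 1 applies to all pairs with $\omega=1+C\eta$. Moreover,

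$$
\sum_ke^{-x_k}\ge(1-\eta)d_*,\qquad\sum_k(e^{x_k}-1)\le Ke^L/\eta.\tag{9}
$$

*Step 2: a test function.* We construct a nonincreasing $g\ge0$ on $[0,\infty)$ with $g(0)=O(K)$, $g(0)^2=o(\mathcal E_n)$ and

$$
\mathcal D:=3\sum_kg(x_k)^2-2\int g^3\ge\{1-C\eta-o(1)\}\mathcal E_n.\tag{10}
$$

If $\alpha<2/3$, take $g=Kf_\alpha$. Then $g(x)^2\ge K^2\beta^2(e^{-x}-\cos^2\vartheta)$, and (10) follows from the first part of (9).

If $\alpha\ge2/3$, then $\mathcal E_n\sim\frac94d_*^3+K^3/L^2$. Take

$$
g(x)^2=\big(\tfrac94d_*^2e^{-x}+K^2/L^2\big)\,1\{x\le(1+\eta)L\}.
$$

By (9), only $o(K)$ of the $x_k$ exceed $(1+\eta)L$. They contribute at most $Ke^{-L}$ to $\sum_ke^{-x_k}$, which is $o(d_*)$ when $d_*>0$. Hence $\sum_kg(x_k)^2\ge\{1-\eta-o(1)\}\mathcal E_n$. The inequality $(a+b)^{3/2}\le(a+b)(\sqrt a+\sqrt b)$ gives

$$
\int g^3\le\tfrac94d_*^3+(1+\eta)K^3/L^2+C\big(d_*^2K/L+d_*K^2/L^2\big).
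$$

The last term is $O(L^{-1/3}\mathcal E_n)$, and (10) follows.

*Step 3: summing over neighbours.* For $\Delta>0$ and $a\ge0$,

$$
\frac1{4\sinh^2(\Delta/2)}\ge\Delta^{-2}-C\ge3a^2-2a^3\Delta-C,
$$

where the second step is the arithmetic–geometric mean inequality. Take $a=g(x_{k+j})/j$. Since $g$ is nonincreasing,

$$
A_{k,k+j}\ge\tilde A_{k,k+j}:=\Big[\frac{3g(x_{k+j})^2}{j^2}-\frac2{j^3}\int_{x_k}^{x_{k+j}}g^3-C\Big]_+ .
$$

Extend $\tilde A$ symmetrically, and retain only $j\le j_0$ for a fixed $j_0$. Each retained term is $O(K^2)=o(n)$. As $V/(1+4V)$ is increasing, Lemma 1 gives

$$
r_k\ge\frac{1-o(1)}{\omega n}\sum_{0<|l-k|\le j_0}\tilde A_{kl}
$$

uniformly in $k$. For each $j$, the intervals $(x_k,x_{k+j})$ cover any point at most $j$ times. Therefore

$$
\sum_kr_k\ge\frac{1-o(1)}{\omega n}\Big[2\mathcal D\sum_{j\le j_0}j^{-2}-Cj_0\{g(0)^2+K\}\Big].
$$

The last term in brackets is $o(\mathcal E_n)$, since $L=o(K)$. Let $n\to\infty$, then $j_0\to\infty$ and $\eta\to0$, and use $2\sum_jj^{-2}=\pi^2/3$. ∎

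### B.2 Upper bounds

We now use the construction of Section 2 under (C1) and (C2). Constants may depend on $\eta$, $f$, $e$ and $\sigma$. The definitions give

$$
|\rho_k-\rho_l|\ge c\max(\rho_k,\rho_l)\frac{|k-l|}K,\qquad \frac1{Ke^L}=o(\min_k\rho_k).\tag{11}
$$

In regimes (b) and (c), $d\sim K_0\int e^{-x}f$. For large $n$ it follows that $d\ge K-m$, so the schedule is admissible. It also follows that

$$
d\ge K^{1/4},\qquad K_0\asymp K_0-d\asymp d,\qquad K-d\asymp K.\tag{12}
$$

In regime (b), in addition, $6d\le K_0=o(K)$.

The next lemma is a relative perturbation bound in the manner of Jirak and Wahl (2023).

**Lemma 3.** *Let $E$ be a random symmetric matrix, and put $\Xi_{kl}=E_{kl}/\sqrt{\rho_k\rho_l}$ and $\nu=n^{-1/2}\max(1,K/m)$. Suppose that $\max_{k,l}\|\Xi_{kl}\|_s\le C_s\nu$ for every $s\ge2$. If $v$ is the $k$th unit eigenvector of $\mathrm{diag}(\rho)+E$, then, uniformly in $k$,*

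$$
\mathbb E\{1-(e_k'v)^2\}\le\sum_{l\ne k}\frac{\rho_k\rho_l}{(\rho_k-\rho_l)^2}\{\mathbb E\Xi_{kl}^2+o(\nu^2)\}+O(n^{-2}).
$$

*Proof.* Let $W=\mathrm{diag}(w_l)$, with $w_l=|\rho_l-\rho_k|$ for $l\ne k$ and $w_k=\min_{l\ne k}w_l$. By (11), $\sum_l\rho_l/w_l\le CK\log K$. Thus $\delta=\|W^{-1/2}EW^{-1/2}\|_F$ satisfies $\|\delta\|_s\le C_s\nu K\log K$. By (C2), $\nu K\le n^{-e/2}$, so $\delta\le n^{-e/4}$ outside an event of probability $O(n^{-2})$. We work outside this event.

Since $-\delta W\preceq E\preceq\delta W$, monotonicity of eigenvalues shows that the $k$th eigenvalue $\hat\rho$ satisfies $|\hat\rho-\rho_k|\le\delta w_k$. Let $\Pi=I-e_ke_k'$ and $v_\perp=\Pi v$. The eigenvector equation gives

$$
\{\mathrm{diag}(\rho)-\rho_kI\}v_\perp=-(e_k'v)\Pi Ee_k-\Pi Ev_\perp+(\hat\rho-\rho_k)v_\perp .
$$

Multiplying by $W^{-1/2}$ yields $(1-2\delta)\|W^{1/2}v_\perp\|\le\|W^{-1/2}Ee_k\|$. Multiplying instead by $W^{-1}$ then yields

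$$
(1-\delta)\|v_\perp\|\le\|W^{-1}\Pi Ee_k\|+2\|W^{-1}\Pi EW^{-1/2}\|_F\,\|W^{-1/2}Ee_k\|.
$$

The first term has second moment $\sum_{l\ne k}\rho_k\rho_lw_l^{-2}\,\mathbb E\Xi_{kl}^2$. By Hölder's and Minkowski's inequalities, the second has $L^2$ norm at most $C\nu^2K\log K\,(\sum_{l\ne k}\rho_k\rho_lw_l^{-2})^{1/2}$. Since $\nu K\log K\to0$, the claim follows. ∎

Lemmas 4 and 5 concern regimes (b) and (c). Let $\Omega_T$ be the padded inverse of $(\Sigma_0)_{TT}$, and put $|H|_T^2=\mathrm{tr}(\Omega_TH\Omega_TH)$. Write $|H|$ when $T$ is the whole grid. With $\Lambda=\mathrm{diag}(\rho)$, the matrix $Q_T=\Lambda^{1/2}O'\Omega_TO\Lambda^{1/2}$ is an orthogonal projector. For $H=O\Lambda^{1/2}G\Lambda^{1/2}O'$,

$$
|H|=\|G\|_F,\qquad |H|_T=\|Q_TGQ_T\|_F,\qquad \mathbb E_T|H|_T^2=\langle G,\mathcal GG\rangle,
$$

where $\mathcal GG=\mathbb E_T(Q_TGQ_T)$.

Put $\Theta=z\Lambda^{-1}$ and $a_j=\Theta^{1/2}O'e_j$. Then $I-Q_T$ is the projector $R_J$ onto the span of $\{a_j:j\in J\}$, where $J=T^c$. By (2), $\|\Theta\|\le C$, $\mathrm{tr}\,\Theta\le Cd$, and the first $K_0$ diagonal entries of $\Theta$ are at least $c$.

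**Lemma 4.** *Outside a set of $U$ of measure at most $Ce^{-cd}$, every symmetric $H$ satisfies*

$$
|H|^2\le C\sum_{j\le M}|H|_{T^{(j)}}^2,\qquad |H|^2\le C\,\mathbb E_T|H|_T^2 .
$$

*Proof.* In regime (c), $\Sigma_0$ has bounded condition number and each entry of $H$ lies in one of the blocks. This proves the first inequality for every $U$.

In regime (b), let $J_1,J_2,J_3$ be the disjoint complements of the three sets. The matrix with columns $a_j$, $j\in J_1\cup J_2\cup J_3$, is distributed as $\Theta^{1/2}Z(Z'Z)^{-1/2}$, where $Z$ is a $K\times3d$ Gaussian matrix. Apply (F3) to $Z$, to $\Theta^{1/2}Z$, and to the first $K_0\ge6d$ rows of $Z$. With probability at least $1-Ce^{-cd}$, the matrix has bounded condition number. A linear map $A$ of bounded condition number then sends the ranges of the three $R_{J_i}$ to disjoint coordinate subspaces.

The quantity $\|(I-R_{J_i})G(I-R_{J_i})\|_F$ is the distance from $G$ to the set of matrices $N+N'$ whose factor $N$ has columns in the range of $R_{J_i}$. Such distances change by bounded factors under $G\mapsto AGA'$. For three disjoint coordinate subspaces, every matrix entry survives at least one of the three compressions. This proves the first inequality.

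The same argument applies to any permutation of the grid. By Markov's inequality, outside a set of $U$ of measure $Ce^{-cd}$, the first inequality holds for at least half of all permutations. Averaging over permutations gives the second. ∎

The following lemma shows that $\mathcal G$ is almost diagonal. Its second step is a leave-one-out computation related to that of Dereziński et al. (2020). Here it must hold conditionally on $U$, which all subjects share.

**Lemma 5.** *Put $\mu_k=1-e^{-x_k}$ and $G_{kl}=(e_ke_l'+e_le_k')/\sqrt2$. There are functions $\epsilon_k(U)\in[0,1]$ with $\mathbb E\sum_k\epsilon_k^4\le C\sqrt d$ such that, for $k\ne l$,*

$$
\|\mathcal GG_{kl}-\mu_k\mu_lG_{kl}\|_F\le C(\epsilon_k+\epsilon_l).
$$

*Proof. Step 1: removing one point.* Fix $J$ and $j\in J$. Put

$$
P_j=I-R_{J\setminus j},\qquad \delta_j=\|P_ja_j\|,\qquad \tau=\mathrm{tr}(P_j\Theta),\qquad N=K-d+1 .
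$$

Then $R_J-R_{J\setminus j}=vv'$, where $v=P_ja_j/\delta_j$.

Condition on the vectors $O'e_i$, $i\in J\setminus j$. The vector $O'e_j$ is uniform on the unit sphere of their orthogonal complement $\mathcal H$, and $P_j\Theta^{1/2}$ vanishes on $\mathcal H^\perp$. Hence $P_ja_j$ is distributed as $P_j\Theta^{1/2}g/\|g_{\mathcal H}\|$, where $g\sim N(0,I_K)$ and $g_{\mathcal H}$ is its projection onto $\mathcal H$.

The matrix $P_j\Theta P_j$ has norm at most $C$ and trace at most $Cd$. By interlacing and (12), it has at least $cd$ eigenvalues above $c$. Thus $\tau\asymp d$ and $\mathbb E\|P_j\Theta^{1/2}g\|^{-8}\le Cd^{-4}$. Cauchy–Schwarz gives $\mathbb E\sum_k(e_k'v)^4\le C/d$ and $\mathbb E\delta_j^{-4}\le CK^2/d^2$. Unconditionally, $\mathbb E\|a_j\|^4\le Cd^2/K^2$.

Conditionally, $N\delta_j^2$ has mean $\tau$ and variance at most $2\,\mathrm{tr}\{(P_j\Theta P_j)^2\}\le Cd$. To bound the variance of $\tau$, represent the range of $R_{J\setminus j}$ as the span of $d-1$ independent $N(0,\Theta)$ vectors. Replacing one changes $\tau$ by at most $\|\Theta\|$. The Efron–Stein inequality gives $\mathrm{var}\,\tau\le Cd$. With $\bar\tau=\mathbb E\tau$, we conclude that

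$$
\mathbb E\max_k(e_k'v)^2\le Cd^{-1/2},\qquad \mathbb E\frac{\|a_j\|^2}{\delta_j^2}\le C,\qquad \Big\|\frac{N\delta_j^2}{\bar\tau}-1\Big\|_2\le Cd^{-1/2}.\tag{13}
$$

*Step 2: the mean projector.* The vectors $P_ja_j/\delta_j^2$ form the dual basis of $(a_j)_{j\in J}$, so

$$
R_J=\sum_{j\in J}\delta_j^{-2}P_ja_ja_j'.
$$

By (13), replacing each $\delta_j^{-2}$ by $N/\bar\tau$ changes this sum by at most $C\sqrt d$ in expected nuclear norm.

Average the modified sum over $J$ with $U$ fixed. We may draw $J\setminus j$ first, and then $j$ among the $N$ remaining points. Since $\sum_{j=1}^Ka_ja_j'=\Theta$, the average is $b(I-\bar R_-)\Theta$. Here $b=d/\bar\tau\le C$, and $\bar R_-$ is the mean projector over sets of size $d-1$. The matrix $\bar R=\mathbb E_JR_J$ satisfies $\|\bar R-\bar R_-\|_*\le1$. Thus $\mathbb E\|\bar R(I+b\Theta)-b\Theta\|_*\le C\sqrt d$, and so

$$
\mathbb E\|\bar R-D_b\|_*\le C\sqrt d,\qquad D_b=b\Theta(I+b\Theta)^{-1}.
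$$

Now $D_1=\mathrm{diag}(e^{-x_k})$ and $\mathrm{tr}\,\bar R=d=\mathrm{tr}\,D_1+O(1)$. The diagonal entries of $D_b-D_1$ all have the same sign, so $\|D_b-D_1\|_*=|\mathrm{tr}(D_b-D_1)|\le C\sqrt d$. Therefore

$$
\mathbb E\|\bar R-D_1\|_*\le C\sqrt d.\tag{14}
$$

*Step 3: fluctuations.* Put $W_J=D_1-R_J=Q_T-\mathrm{diag}(\mu)$, so that $\|W_J\|\le1$. For an independent copy $\tilde J$ of $J$, define

$$
\epsilon_k^4=\mathbb E_{J,\tilde J}(e_k'W_{\tilde J}W_Je_k)^2 .
$$

Fix $U$ and $\tilde J$, and consider the vector of diagonal entries of $W_{\tilde J}W_J$. Its mean over $J$ has squared norm at most $\|\bar R-D_1\|_F^2\le\|\bar R-D_1\|_*$. Removing one point of $J$ changes the vector, in squared norm, by

$$
\sum_k(e_k'W_{\tilde J}v)^2(e_k'v)^2\le\max_k(e_k'v)^2 .
$$

An exchange consists of one removal and one insertion. Hence (F4), (13) and (14) give $\mathbb E\sum_k\epsilon_k^4\le C\sqrt d$.

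Finally, let $w_k=W_Je_k$. Writing squared norms with the independent copy $\tilde J$ gives $\|\mathbb E_Jw_k\|\le\epsilon_k$ and $\|\mathbb E_Jw_kw_l'\|_F\le\epsilon_k\epsilon_l$. The lemma follows by expanding $\mathcal G(e_ke_l')=\mathbb E_J(\mu_ke_k+w_k)(\mu_le_l+w_l)'$. ∎

**Proof of the upper bound in Theorem 3.**

*Step 1: the loadings.* For a subject in the first group, let $M_i=(n_ip)^{-1}\sum_lX_i(t_{il})X_i(t_{il})'$. The grid integrates products of the $\psi_k$ exactly, so $\mathbb E_UM_i=p^{-1}BB'+\sigma^2p^{-1}I$.

We also have $\mathbb E_U\|M_i\|_F^2\le\mathbb E_U(\mathrm{tr}\,M_i)^2\le C$. In regimes (a)–(c) this holds because $n_i^{-1}\sum_lh_i(t_{il})^2\le C\sum_k\xi_{ik}^2$. In regime (d) it holds because $\mathrm{var}\,h_i(t)\le K\max_k\rho_k\le C$.

Chebyshev's inequality and the Davis–Kahan theorem give $P_U(\gamma^2<1/2)\le C/n$. When $\gamma^2\ge1/2$, (3) and (11) imply

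$$
\gamma^2\Sigma_0\preceq\Sigma\preceq\{1+o(1)\}\gamma^2\Sigma_0 .\tag{15}
$$

*Step 2: the pilot.* In regimes (b) and (c), (F3) shows that each $\hat\Sigma_j$ has relative spectral error at most $C\sqrt{K/n}$, with probability at least $1-Ce^{-cK}$. The criterion (4) is then at most $CK^2/n$ at $H=\Sigma$, and hence also at $H=\tilde\Sigma$. The triangle inequality, (F1), (15) and Lemma 4 give

$$
|\tilde\Sigma-\Sigma|\le CK/\sqrt n\to0.\tag{16}
$$

So $\tilde\Sigma$, $\Sigma$ and $\gamma^2\Sigma_0$ agree up to factors $1+o(1)$ in the positive semidefinite order.

The exceptional events so far, including that of Lemma 4, have probability $O(1/n)$ by (12) and (C2). They contribute $O(K/n)=o(\mathcal E_n/n)$ to the risk. Put $E=0$ on these events, and $E=\gamma^{-2}O'(\hat\Sigma-\Sigma)O$ otherwise. Off these events, $O'\hat\Sigma O$ has the same ordered eigenvectors as $\Lambda+E$. It remains to bound the moments of $\Xi$ for Lemma 3.

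*Step 3: the entries of $\Xi$.* In regime (a), Gaussian moments and (15) give $\mathbb E_U\Xi_{kl}^2\le\{1+o(1)\}/n_1$ for $k\ne l$. They also give the moment bounds of Lemma 3, uniformly in $U$.

In regimes (b) and (c), condition on $U$ and the first two groups. The estimator (5) is then unbiased for $\Sigma$. Put $o_k=Oe_k$,

$$
A=\frac{o_ko_l'+o_lo_k'}{2\gamma^2\sqrt{\rho_k\rho_l}},\qquad H=\tilde{\mathcal F}^{-1}A,\qquad \omega_T^2=\mathrm{tr}(\tilde\Omega_TH\tilde\Omega_TH).
$$

The entry $\Xi_{kl}$ is the centred average of $n_1$ independent copies of

$$
Z=\mathrm{tr}\{H\tilde\Omega_T(yy'-\tilde\Sigma)\tilde\Omega_T\}.
$$

Given $T$, this is a Gaussian quadratic form with variance at most $\{2+o(1)\}\omega_T^2$. By (16) and Cauchy–Schwarz, its mean is $o(\omega_T)$. Also $\mathbb E_T\omega_T^2=\langle A,\tilde{\mathcal F}^{-1}A\rangle$.

By (F1), the quadratic form of $\tilde{\mathcal F}$ equals $\{1+o(1)\}\gamma^{-4}\mathbb E_T|\cdot|_T^2$. Lemma 4 therefore gives $\omega_T\le C$ for all $T$, including when $k=l$. The Marcinkiewicz–Zygmund inequality now gives the moment bounds of Lemma 3. For $k\ne l$, the same comparison of quadratic forms yields, conditionally,

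$$
n_1\mathbb E\,\Xi_{kl}^2\le\{1+o(1)\}\langle G_{kl},\mathcal G^{-1}G_{kl}\rangle\le\frac{1+o(1)}{\mu_k\mu_l}+C(\epsilon_k+\epsilon_l).\tag{17}
$$

The last step uses Lemma 5, $\|\mathcal G^{-1}\|\le C$ on symmetric matrices, and $\mu_k\ge c$.

In regime (d), let $P_T$ be the coordinate projector, and let $\pi_2=m(m-1)/\{K(K-1)\}$. A subject's contribution to $o_k'\hat\Sigma o_l$ is a quadratic form in $y$ whose matrix has nuclear norm at most $2\pi_2^{-1}\|P_To_k\|\|P_To_l\|$. Here $\|\Sigma\|\asymp\min_k\rho_k$, and under Haar measure $\mathbb E\|P_To_k\|^{2s}\le C_s(m/K)^s$. Since $\hat\Sigma$ is conditionally unbiased, the Marcinkiewicz–Zygmund inequality gives $\|\Xi_{kl}\|_s\le C_sK/(m\sqrt n)$. Lemma 3 and (11) bound the risk by $CK^5/(nm^2)\asymp\mathcal E_n/n$. This settles regime (d).

*Step 4: the constant.* By (2),

$$
\frac{\rho_k\rho_l}{\mu_k\mu_l(\rho_k-\rho_l)^2}=A_{kl}\le\frac1{(x_k-x_l)^2}.
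$$

Split the indices into the blocks $k\le K_0$ and $k>K_0$.

Within the first block, $K_0(x_{k+j}-x_k)f(x_k)\to j$ uniformly in $k$ for each fixed $j$, and $x_{k+j}-x_k\ge cj/K_0$. Since $K_0^{-1}\sum_{k\le K_0}f(x_k)^2\to\int f^3$, dominated convergence bounds the sum of $A_{kl}$ over this block by $\{1+o(1)\}\frac{\pi^2}3K_0^3\int f^3$.

Within the second block, if present, the spacing is $\{1+o(1)\}L/K$. The sum is therefore at most $\{1+o(1)\}\frac{\pi^2}3K^3/L^2$.

The blocks are at distance at least one, and $A_{kl}$ decays exponentially in $|x_k-x_l|$. Pairs from different blocks thus contribute $O(K_0K/L)=o(\mathcal E_n)$. In regime (b), $K_0^3\kappa(0.9)=\frac94(K-m)^3+o(\mathcal E_n)$. So in each of the regimes (a)–(c),

$$
\sum_{k\ne l}A_{kl}\le\{1+\eta+o(1)\}\frac{\pi^2}3\mathcal E_n .
$$

For the error terms in (17), the row sums of $A_{kl}$ within the two blocks are $O(K_0^2)$ and $O(K^2/L^2)$. Each nonempty block has at least $cd$ members. By Lemma 5 and Hölder's inequality, the average of $\mathbb E\epsilon_k$ over either block tends to zero. Hence $\sum_{k\ne l}A_{kl}\,\mathbb E(\epsilon_k+\epsilon_l)=o(\mathcal E_n)$.

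Lemma 3 now gives, uniformly in $B$,

$$
\sum_kr_k\le\frac{1+\eta+o(1)}{1-2\eta}\cdot\frac{\pi^2\mathcal E_n}{3n}.
$$

Let $\eta\to0$. In regime (a), no step averaged over $U$, so the bound holds for each $U$. ∎
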